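# The Limits of Generalization for Artificial Prediction Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

The artificial prediction market of Barbu and Lay estimates class probabilities by an equilibrium price, and it learns one budget per participant. Its authors asked for explicit bounds on the generalization error. This paper determines the worst-case error up to constant factors, for the betting functions allowed by their price uniqueness theorem, with specialization. With two classes, the number of examples needed is proportional to the number $M$ of participants. With three classes, no such bound exists for the misclassification error. Two participants with almost constant bets, trained by the original budget update, can reproduce the decisions of any two-label learning rule whose score is continuous and symmetric in the examples. A small margin $\gamma$ restores generalization. For $M\ge3$ participants and $K\ge3$ classes, the capacity has order $M\ln(K/\gamma)$. If no bet increases with the price, it has order $M\ln(1/\gamma)$, however many classes there are. Matching bounds are also obtained for the Brier score. Finally, the worst-case capacity of three-class aggressive betting with a narrow ramp has order $M\ln M$, against $M$ for constant and linear betting.

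## 1. Introduction

A prediction market turns the bets of its participants into prices that can be read as probabilities. Barbu and Lay (2012) built a supervised learning method on this mechanism. Each participant has a fixed betting function and a budget, and training moves money toward the participants that bet on the correct labels. By varying the betting functions they obtained linear aggregation, a form of logistic regression and a kernel classifier. They left explicit generalization bounds as future work.

These two topics are linked, since a method that can imitate too much cannot be guaranteed to generalize. Only the $M$ budgets are trained, so one might expect an error of order $\sqrt{M/N}$ from $N$ examples. In this paper we determine how far this expectation is correct.

It is correct for two classes, whatever admissible betting functions are used. Section 3 shows that it fails completely once a third contract is traded. A market of two participants can then store its whole training set in the budgets and read it back through the price. For example, one fixed market makes the same decisions as the nearest neighbor rule at every sample size.

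The price differences in this example are very small. Section 4 finds the order of what can be stored when the correct class must win by a margin. The answer separates two conditions on the betting functions that Barbu and Lay introduce together. If the *number of contracts* bought decreases with the price, the capacity can grow with the number of classes. If the *amount of money* bet never increases with the price, it cannot. The upper bounds assume no smoothness beyond continuity, and no restriction on the ratios of the budgets.

Section 5 shows that superlinear capacity already occurs for aggressive betting, one of the three betting functions that Barbu and Lay compare experimentally. All proofs are collected in the Appendix.

## 2. The Artificial Prediction Market and Its Generalization Error

### 2.1 Setup of the Market

There are $K$ classes, an instance space $\Omega$, and $M$ participants with budgets $\beta\in(0,\infty)^M$. Prices belong to the probability simplex $\Delta\subset[0,1]^K$. On instance $x$, participant $m$ spends the fraction $\phi_m^k(x,t)\in[0,1]$ of its budget on class $k$ when that class has price $t$. These *betting functions* are measurable in $x$ and satisfy $\sum_k\phi_m^k(x,c_k)\le1$ for $c\in\Delta$.

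**Assumption 1** *On each instance, each participant either abstains, with all bets zero, or has continuous betting functions such that $\phi_m^k(x,0)>0$ and $\phi_m^k(x,t)/t$ is non-increasing in $t$, strictly so while positive. At least one participant has a positive total bet at every price in the interior of $\Delta$.*

We call such a market *admissible*. These are the hypotheses of Theorem 3 of Barbu and Lay (2012), together with the abstention of their specialized classifiers. Suppressing $x$, write

$$\Phi^k(t)=\sum_{m=1}^M\beta_m\phi_m^k(x,t),\qquad f_k(t)=\Phi^k(t)/t .$$

Their theorem says that a unique price $c=c(x,\beta)$ in the interior of $\Delta$ solves the *price equations*

$$f_1(c_1)=\dots=f_K(c_K)=B,\tag{1}$$

where $B=\sum_k\Phi^k(c_k)>0$ is the total bet. We will often use that $f_k(t)$ is linear in $\beta$ for fixed $t$, and that

$$\operatorname{sgn}(f_k(t)-B)=\operatorname{sgn}(c_k-t).\tag{2}$$

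An admissible market is *monotone* if it also satisfies the following.

**Assumption 2** *Every $\phi_m^k(x,t)$ is non-increasing in $t$.*

A classifier $h(x)\in\Delta$ with positive entries gives three monotone examples:

- Constant betting: $\phi^k=h^k$.
- Linear betting: $\phi^k=(1-t)h^k$.
- Aggressive betting: $\phi^k=h^k\min\{1,\max\{0,(h^k+\epsilon-t)/\epsilon\}\}$.

### 2.2 Training the Market

The *trained market* is the output of Algorithm 2 of Barbu and Lay (2012). The budgets start equal. For each example $(x,y)$ in turn, the price is computed from (1) and the budgets are updated by

$$\beta_m\leftarrow\beta_m\Big(1-\sum_k\phi_m^k(x,c_k)+\frac{\phi_m^y(x,c_y)}{c_y}\Big).\tag{3}$$

Our upper bounds are uniform in $\beta$, so they also apply to any other way of choosing positive budgets.

### 2.3 The Generalization Gaps

The *margin* and the *Brier score* of the price on an example $(x,y)$ are

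$$\mu=c_y-\max_{k\ne y}c_k,\qquad \ell=(1-c_y)^2+\sum_{k\ne y}c_k^2 .$$

Let $R_\gamma(\beta)=\Pr(\mu\le\gamma)$ and $Q(\beta)=E\ell$. Thus $R_0$ is the misclassification error, with ties counted as errors. A hat denotes the corresponding average over $N$ independent examples. The worst-case gaps are

$$G_\gamma=\sup E\sup_\beta\,[R_0(\beta)-\hat R_\gamma(\beta)],\qquad G_{\rm Br}=\sup E\sup_\beta\,[Q(\beta)-\hat Q(\beta)].$$

The outer supremum ranges over instance spaces, distributions, and markets of a given type with $M$ participants and $K$ classes. As usual, suprema over $\beta$ are assumed measurable. Throughout, $C$ denotes a positive absolute constant that may change from line to line, and $\gamma_0>0$ is a sufficiently small absolute constant.

**Theorem 1 Generalization Rates.** *Let $M\ge3$, $N\ge1$ and $0<\gamma\le\gamma_0$. Each gap is within absolute constant factors of $\min\{1,\sqrt{D/N}\}$, where the capacity $D$ is given by the following table.*

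| | $K=2$, admissible or monotone | $K\ge3$, monotone | $K\ge3$, admissible |
|---|:-:|:-:|:-:|
| $G_0$ | $M$ | $\infty$ | $\infty$ |
| $G_\gamma$ | $M$ | $M\ln(1/\gamma)$ | $M\ln(K/\gamma)$ |
| $G_{\rm Br}$ | $M$ | $M$ | $M\ln K$ |

*Moreover, for each entry of the first two rows there is a market of that type with the following property. Every learning algorithm, on some distribution, has expected error at least $\inf_\beta R_\gamma(\beta)+\min\{1,\sqrt{D/N}\}/C$, where $\gamma=0$ for the first row.*

The algorithm in the last statement need not be a market. The bound is attained, up to the constant, by choosing budgets that minimize $\hat R_\gamma$.

## 3. Relation to General Learning Rules

### 3.1 Two Contracts

**Remark 2** *In an admissible two-class market, $c_1-c_2$ has the sign of $f_1(1/2)-f_2(1/2)$, which is linear in $\beta$.*

This follows from (2) and $c_1+c_2=1$. The decision depends only on the bets at price $1/2$, so it is a linear classifier however complicated the betting functions are.

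### 3.2 A Third Contract

With three contracts, classes 1 and 2 can be tied at many different prices. The next lemma uses this freedom to prescribe the decision and the budget update independently.

**Lemma 3 Three Contracts.** *For every $\kappa\in(0,1/20]$ there is $\rho\in(0,1/100]$ with the following property. Let $\lambda_1,\lambda_2$ be within $\rho$ of $8/9$, and let $g:[0,1]\to[-\rho,\rho]$ be $\rho$-Lipschitz. Then there are positive, Lipschitz, strictly decreasing betting functions for two participants and three classes, within $2\kappa$ of the constants $(0.4,0.4,0.2)$ and $(0.45,0.45,0.1)$, such that for all budgets:*

1. *$c_1-c_2=g(b)$, where $b=\beta_1/(\beta_1+\beta_2)$, and $c_3<\min(c_1,c_2)-0.1$.*
2. *The update (3) with label $y\in\{1,2\}$ multiplies $\beta_1/\beta_2$ by exactly $\lambda_y$.*

### 3.3 Simulating a Learning Rule

Let $\Omega=[0,1]^F$. A *symmetric rule* is a sequence of continuous scores

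$$s_N:(\Omega\times\{1,2\})^N\times\Omega\to\mathbb R,\qquad N\ge1,$$

each invariant under permutations of the $N$ examples. After seeing the training set $S$, the rule predicts class 1 where $s_N(S,x)>0$ and class 2 where $s_N(S,x)<0$.

**Theorem 4 Simulation.** *For every symmetric rule and every $\kappa\in(0,1/20]$ there is a monotone market with two participants and three classes, whose bets are within $2\kappa$ of the constants of Lemma 3, with the following property. For every $N\ge1$, every sequence $S$ of $N$ examples with labels in $\{1,2\}$, and every $x\in\Omega$, the market trained on $S$ satisfies*

$$\operatorname{sgn}(c_1-c_2)=\operatorname{sgn}s_N(S,x),\qquad c_3<\min(c_1,c_2).$$

The market depends on neither $S$ nor $N$. The third contract is traded but never pays.

The nearest neighbor rule is symmetric. Its score is the distance from $x$ to the examples of class 2 minus the distance to those of class 1, with the distance to an empty set defined as $\sqrt F+1$. For uniform instances and independent fair labels, the resulting market almost surely has training error $0$ and test error at least $1/2$, for every $N$. Another symmetric rule is the Gaussian kernel rule with a suitably shrinking bandwidth, which is universally consistent (Devroye et al., 1996).

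Theorem 4 uses exact real budgets and gives no margin. Its finite counterpart shows that, for three classes, the update (3) can itself overfit up to the capacity in Theorem 1.

**Theorem 5 Overfitting with a Margin.** *Let $M\ge2$, $0<\gamma\le\gamma_0$ and $1\le N\le M\ln(1/\gamma)/C$. There are a monotone three-class market with $M$ participants and a distribution for which the trained budgets $\hat\beta$ satisfy*

$$E\hat R_\gamma(\hat\beta)\le0.01,\qquad ER_0(\hat\beta)\ge0.49 .$$

## 4. Prediction Markets and Margins

### 4.1 Recovering the Price by Ranking

By (2), the price of class $k$ is the length of the set of $t$ where $f_k(t)$ exceeds the common level $B$. One can therefore approximate the price without knowing $B$. Rank the $Kr$ numbers $f_k(j/r)$, for $j=1,\dots,r$, and record the share of each class among the $r$ largest. Each comparison in this ranking is a linear inequality in the budgets.

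For monotone markets, the list can be replaced by a random one whose length does not depend on $K$. Each class is evaluated at a random price, and the results are added with random signs. Assumption 2 ensures that a large sum is usually caused by a single class.

**Lemma 6 Price by Ranking.** *Put $K_*=2$ for a monotone market and $K_*=K$ for any other admissible market, and let $0<\alpha\le1$. For each example there is a random list of at most $(K_*/\alpha)^C$ linear forms in $\beta$, drawn without reference to $\beta$. Their signs determine estimates $\hat\mu\in[-1,1]$ and $\hat\ell\in[0,2]$ such that, for every $\beta$,*

$$E|\hat\mu-\mu|\le\alpha,\qquad E|\hat\ell-\ell|\le\alpha .$$

Together with Remark 2, this lemma gives the upper bounds of Theorem 1.

### 4.2 Markets of Maximal Capacity

A market *$\gamma$-shatters* $d$ instances if, for each labeling of them by classes 1 and 2, some budget vector gives all $d$ examples a margin greater than $\gamma$. The lower bounds come from the following constructions.

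**Theorem 7 Shattering.** *Let $0<\gamma\le\gamma_0$.*

1. *For every $K\ge3$, some monotone market with two participants $\gamma$-shatters at least $\frac12\log_2(1/\gamma)$ instances.*
2. *For every $K\ge4$, some admissible market with three participants $0.07$-shatters $\lfloor\log_2(K-2)\rfloor$ instances.*

The participants in the second market buy an almost fixed number of contracts over a range of prices, so their bets rise with the price. Lemma 6 shows that, for large $K$, some bet must do so.

## 5. Aggressive Betting

The betting functions above were designed for the purpose. A weaker form of the same effect occurs when their shape is fixed and only the underlying classifiers can be chosen.

**Theorem 8 Aggressive Betting.** *Let $K=3$ and $M\ge4$, and consider participants that on each instance either abstain or use a classifier with positive entries. For constant betting and for linear betting, $G_0$ has order $\min\{1,\sqrt{M/N}\}$. For aggressive betting with any $0<\epsilon\le0.05$, it has order $\min\{1,\sqrt{M\ln M/N}\}$. The constants are absolute.*

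This includes the value $\epsilon=0.01$ used by Barbu and Lay. On the six-class `satimage` data, they observed signs of more overfitting with aggressive betting than with constant betting. Theorem 8 points in the same direction, although a worst-case result does not explain a particular experiment.

## 6. Related Work

**Related work in Economics.** That aggregate demand can be almost arbitrary is a classical theme (Debreu, 1974), while Brown and Matzkin (1996) showed that the dependence of prices on endowments obeys testable restrictions. Theorem 1 measures the strength of such restrictions for the equations (1). Feigenbaum et al. (2005) connected single-security markets with weighted threshold functions, a result in the spirit of Remark 2. Hsu et al. (2016) and Lev et al. (2021) apply learning theory to equilibria with sampled buyers or sampled valuations. Here the learned object is the map from instances to prices.

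The wealth of Kelly bettors follows Bayes' rule (Beygelzimer et al., 2012; Storkey et al., 2012). Lemma 3 starts from this fact and perturbs the price while keeping the multiplicative update exact.

**Related work in Machine Learning.** We know of no earlier generalization bounds for the general admissible or monotone market. Bounds based on counting parameters, such as those of Goldberg and Jerrum (1995), need an algebraic description of the model. They give the upper bounds in Theorem 8, but Assumptions 1 and 2 provide no such description.

The closest results concern classifiers that select the largest of $K$ linear forms in $M$ parameters, which include the constant and linear markets. Daniely and Shalev-Shwartz (2014) proved that their Natarajan dimension is at most $M$. They also proved that a factor $\ln K$ is necessary for some empirical risk minimizers, but can be avoided by a better learner in the realizable case. The second construction in Theorem 7 borrows their idea of parameters in convex position. In a market, an extra class can lower the price of class 2 below that of class 1 without winning itself. The factor $\ln K$ then affects a problem with two labels, and no learner can avoid it.

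Infinite capacity with few parameters is known for neural networks with special activations (Sontag, 1992), and superlinear capacity for threshold networks (Maass, 1994). Our finite constructions use bit extraction, as in Bartlett et al. (1998). Abbe and Sandon (2020) showed that stochastic gradient descent on a designed network can emulate other efficient learners. Theorem 4 is a statement of this kind for the update (3). Its encoding uses rationally independent numbers of the type constructed by von Neumann (1928).

The random list in Lemma 6 adapts priority sampling (Duffield et al., 2007) and precision sampling with signed hashing (Andoni et al., 2011). Those methods handle a vector given directly or by linear updates, whereas the price is defined implicitly and is nonlinear in $\beta$. Proving a margin bound through a random approximation goes back to Schapire et al. (1998).

## 7. Conclusion and Future Work

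This paper gives the worst-case generalization rates of admissible and monotone artificial prediction markets. Three conclusions follow.

1. The number of participants controls the misclassification gap for two classes, but not for three or more.
2. The probability estimates of a monotone market generalize at the rate $\sqrt{M/N}$ in Brier score, for any number of classes. This holds even when its decisions memorize the training set.
3. Bets that rise with the price can cost a further factor $\ln K$ in the number of examples, and no more.

The lower bounds are worst-case over betting functions or classifiers, and over distributions. They leave open the rates when the labels are drawn from the price of some true budget vector. It would also be useful to extend Lemma 6 to the regression market (Lay and Barbu, 2012), where a reward kernel couples the contracts.

## References

E. Abbe and C. Sandon. On the universality of deep learning. *NeurIPS*, 2020.

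A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.

A. Barbu and N. Lay. An introduction to artificial prediction markets for classification. *JMLR*, 13, 2012. arXiv:1102.1465.

P. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

A. Beygelzimer, J. Langford, and D. Pennock. Learning performance of prediction markets with Kelly bettors. arXiv:1201.6655, 2012.

D. Brown and R. Matzkin. Testable restrictions on the equilibrium manifold. *Econometrica*, 64, 1996.

A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.

G. Debreu. Excess demand functions. *Journal of Mathematical Economics*, 1, 1974.

L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

N. Duffield, C. Lund, and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *JACM*, 54, 2007.

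J. Feigenbaum, L. Fortnow, D. Pennock, and R. Sami. Computation in a distributed information market. *Theoretical Computer Science*, 343, 2005.

P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 69, 1995.

J. Hsu, J. Morgenstern, R. Rogers, A. Roth, and R. Vohra. Do prices coordinate markets? *STOC*, 2016.

N. Lay and A. Barbu. The artificial regression market. arXiv:1204.4154, 2012.

O. Lev, N. Patel, V. Viswanathan, and Y. Zick. The price is (probably) right: Learning market equilibria from samples. *AAMAS*, 2021.

W. Maass. Neural nets with superlinear VC-dimension. *Neural Computation*, 6, 1994.

J. von Neumann. Ein System algebraisch unabhängiger Zahlen. *Mathematische Annalen*, 99, 1928.

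R. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin. *Annals of Statistics*, 26, 1998.

E. Sontag. Feedforward nets for interpolation and classification. *JCSS*, 45, 1992.

A. Storkey, J. Millin, and K. Geras. Isoelastic agents and wealth updates in machine learning markets. *ICML*, 2012.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix: Proofs

We use the following standard results.

**Counting.** A list of $J\ge M$ polynomials of degree at most $p$ in $M$ variables has at most $(8epJ/M)^M$ sign vectors in $\{-,0,+\}^J$ (Warren's bound; see Goldberg and Jerrum, 1995). Suppose the value of a function indexed by $\beta$ is determined, at each argument, by the signs of $J$ polynomials in $\beta$ of bounded degree. Shattering $d\ge M$ arguments then requires $2^d\le(CdJ/M)^M$. So the class has pseudo-dimension at most $CM\ln(2J)$.

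**Entropy.** A $[0,2]$-valued class of pseudo-dimension at most $V$, where $V\ge1$, has an $\alpha$-net of size at most $(C/\alpha)^{CV}$ in $L_1$ of any probability measure, for $\alpha\le1$ (Haussler, 1995). We also use symmetrization, contraction and Dudley's entropy integral (Vershynin, 2018). In particular, such a class has Rademacher average at most $C\sqrt{V/N}$.

We also need one elementary observation.

**Stability.** If the aggregate bets $\Phi^k$ converge uniformly, every limit point of the prices solves $\Phi^k(c_k)=c_k\sum_j\Phi^j(c_j)$ for the limiting bets. If the limiting market is admissible, $\Phi^k(0)>0$ excludes $c_k=0$. By compactness and uniqueness, the prices then converge to its equilibrium.

### Proof of Lemma 3

Put $\lambda_3=2$ and $w_k(b)=1-b+b\lambda_k$. Define $q(b)$ by the equations

$$\sum_kq_k=1,\qquad\sum_k\lambda_kq_k=1,\qquad w_1q_1-w_2q_2=g(b).$$

With $W=(2-\lambda_1)w_2+(2-\lambda_2)w_1>1$, the solution is

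$$q_1=\frac{w_2+(2-\lambda_2)g}{W},\qquad q_2=\frac{w_1-(2-\lambda_1)g}{W},\qquad q_3=1-q_1-q_2 .$$

This is a smooth function of $(b,\lambda_1,\lambda_2,g)$. When $\lambda_1=\lambda_2=8/9$ and $g=0$, it equals $q^0=(0.45,0.45,0.1)$ for every $b$. Hence $q(b)-q^0$ is bounded by $C\rho$ and is $C\rho$-Lipschitz.

Let $p_k(b)=w_k(b)q_k(b)$. Then $\sum_kp_k=1$ and $p_1-p_2=g$. Up to an error that is bounded by $C\rho$ and $C\rho$-Lipschitz, $p(b)$ equals

$$(0.45-0.05b,\ \ 0.45-0.05b,\ \ 0.1+0.1b).$$

For small $\rho$, we therefore have $0<p_3<\min(p_1,p_2)-0.1$, and each $p_k$ is strictly monotone with a $40$-Lipschitz inverse $b_k$. Extend $b_k$ continuously to $[0,1]$ by constants, and set

$$\phi_1^k(t)=\lambda_kq_k(b_k(t))-\kappa t,\qquad\phi_2^k(t)=q_k(b_k(t))-\kappa t .$$

The first term of each function is $C\rho$-Lipschitz and within $C\rho$ of the stated constant. Take $\rho$ small compared with $\kappa$. The functions are then positive, strictly decreasing and within $2\kappa$ of those constants. Each participant's total bet on $\Delta$ is at most $1+C\rho-\kappa\le1$.

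At $c=p(b)$ we have

$$b\phi_1^k(c_k)+(1-b)\phi_2^k(c_k)=w_kq_k-\kappa p_k=(1-\kappa)c_k,$$

so $p(b)$ is the equilibrium. This proves the first claim. At this price each participant bets the total fraction $1-\kappa$. The update (3) therefore multiplies $\beta_2$ by $\kappa+(q_y-\kappa p_y)/p_y=1/w_y$, and $\beta_1$ by $\lambda_y/w_y$. ∎

### Proof of Theorem 4

*Encoding.* For $\omega\in\{0,1\}^{\mathbb N}$, let $\nu_j(\omega)$ be the integer with binary expansion $1\omega_1\dots\omega_j$. Define the continuous function

$$a(\omega)=\sum_{j\ge1}2^{-\nu_j(\omega)^2}\in(0,1).$$

We claim that every nontrivial integer combination of its values at distinct sequences is irrational. Distinct sequences eventually have distinct prefixes. The combination therefore equals $\sum_\nu z_\nu2^{-\nu^2}$ with bounded integers $z_\nu$, infinitely many of them nonzero.

Suppose this number is rational with denominator $n$. Multiply it by $n2^{(\nu-1)^2}$, for a large $\nu$ with $z_\nu\ne0$. The terms before index $\nu$ give an integer. The others sum to $n2^{1-2\nu}(z_\nu+o(1))$, which is nonzero and less than 1 in absolute value. This contradiction proves the claim.

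Put $\lambda(\omega)=(8/9)^{1+\tau a(\omega)}$, with a rational $\tau>0$ small enough that $|\lambda(\omega)-8/9|\le\rho$. For a list $\boldsymbol\omega=(\omega^1,\dots,\omega^N)$, define $b(\boldsymbol\omega)$ by

$$\frac{b}{1-b}=\prod_{i=1}^N\lambda(\omega^i).$$

By the claim, $b(\boldsymbol\omega)$ determines the list, including its length, up to order. Also $0<b(\boldsymbol\omega)\le(8/9)^N$.

Define $\pi:\{0,1\}^{\mathbb N}\to\Omega\times\{1,2\}$ as follows. The first bit gives the label, and the other bits are dealt in turn to the binary expansions of the $F$ coordinates. This map is continuous and onto. Fixing a convention for binary expansions gives a Borel right inverse $\iota$.

*Decoding.* Let $E_\pm\subset\Omega\times[0,1]$ consist of $\Omega\times\{0\}$ and all pairs $(x,b(\boldsymbol\omega))$, over all $N\ge1$, for which $\pm s_N(\pi\boldsymbol\omega,x)\ge0$. Each $N$ contributes a compact subset of $\Omega\times[0,(8/9)^N]$, so $E_\pm$ is compact. Writing $E_\pm(x)$ for the sections, put

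$$g_x(b)=\frac\rho2\big[\operatorname{dist}(b,E_-(x))-\operatorname{dist}(b,E_+(x))\big].$$

This function is $\rho$-Lipschitz and bounded by $\rho$. If $s_N(\pi\boldsymbol\omega,x)>0$, then $b(\boldsymbol\omega)$ lies in $E_+(x)$. It does not lie in the closed set $E_-(x)$, because it determines the list up to order and $s_N$ is symmetric. Thus $g_x(b(\boldsymbol\omega))>0$. In the same way a negative score gives $g_x<0$, and a zero score gives $g_x=0$.

On instance $x$, use Lemma 3 with $g=g_x$ and $\lambda_y=\lambda(\iota(x,y))$. The resulting bets are Borel in $x$. Indeed, the two distances are lower semicontinuous in $x$, and the construction in Lemma 3 is continuous in $(\lambda_1,\lambda_2,g)$ for the uniform norm.

By the second claim of Lemma 3, training on $S$ from equal budgets produces the share $b(\iota S)$. The first claim completes the proof. ∎

### Proof of Theorem 5

Form $M'=\lfloor M/2\rfloor$ pairs of participants. Give each pair its own $d=\lceil2N/M'\rceil$ instances, on which everyone else abstains. Draw $x$ uniformly from all $M'd$ instances, and let the label always be 1. Take $\rho$ from Lemma 3 with $\kappa=1/20$, and put $\lambda_2=8/9$.

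Consider one pair. There are at most $2^{51d}$ multisets of at most $50d$ of its instances. Choose the numbers $\ln\lambda_1(x)$ independently and uniformly in the interval of length $\rho$ centered at $\ln(8/9)$. Their sums over two distinct multisets are within $\delta$ of each other with probability at most $2\delta/\rho$. By the union bound, some choice separates all these sums by $\rho2^{-102d-1}$. The sums lie in $[-50d,0]$ and are the values of $\ln(b/(1-b))$ after training. Hence the corresponding shares $b$ are at least $e^{-Cd}$ apart.

Set $g_x=2\gamma$ at the shares of multisets containing $x$, and $g_x=-2\gamma$ at the other shares. Interpolate linearly and extend by constants. Lemma 3 applies if $4\gamma e^{Cd}\le\rho$. Since $d\le6N/M+1$, this follows from the hypotheses on $N$ and $\gamma$.

A pair that receives at most $50d$ examples now classifies the instances it has seen correctly, with margin $2\gamma$, and misclassifies all its other instances. Fix a training example or a test example. The number of other training examples sent to the same pair has mean at most $N/M'\le d/2$. By Markov's inequality it reaches $50d$ with probability at most $0.01$. Finally, a test instance is unseen with probability at least $1-N/(M'd)\ge1/2$. ∎

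### Proof of Lemma 6

*Ranking.* Suppose at least $r$ scores are divided into groups. Let $n_A$ be the number of scores in group $A$ that exceed $B$. Let $\hat c_A$ be the share of group $A$ among the $r$ largest scores, with ties broken by index. The set of scores above $B$ and the set of the $r$ largest are nested. So for any probability vector $\bar c$,

$$\|\hat c-n/r\|_1=\Big|1-\sum_An_A/r\Big|\le\|n/r-\bar c\|_1,$$

and therefore

$$\|\hat c-\bar c\|_1\le2\|n/r-\bar c\|_1.\tag{4}$$

The margin and the Brier score are both $2$-Lipschitz for this norm. We take $\hat\mu$ and $\hat\ell$ to be their values at $\hat c$.

*Admissible markets.* Use the scores $f_k(j/r)$, $j=1,\dots,r$, grouped by class. By (2), $|n_k/r-c_k|\le1/r$. Thus $r=\lceil4K/\alpha\rceil$ suffices in (4). The ranking is determined by the signs of at most $(Kr)^2$ differences of scores.

*Monotone markets, step 1: merging classes.* Put the label $y$ in a group of its own. Assign every other class independently and uniformly to one of $H$ further groups. Let

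$$\bar c_A=\sum_{k\in A}c_k,\qquad W=\sum_A\Big(\bar c_A^2-\sum_{k\in A}c_k^2\Big).$$

Then $EW\le1/H$. Merging increases the Brier score by exactly $W\le1$. If $a$ is the largest price in $A$, then $(\bar c_A-a)^2\le\bar c_A^2-a\bar c_A\le W$. So merging changes the margin by at most $\sqrt W$. Both expected changes are at most $H^{-1/2}$.

*Step 2: one score for a group.* Fix the groups, and let $1/\theta\ge2$ be an integer. Extend the betting functions to $t>1$ by their values at 1. For a group $A$ define

$$Z_A=\sum_{k\in A}\sigma_kf_k(T_k),$$

where the $\sigma_k$ are fair signs, the $T_k$ are uniform on $(0,\theta^{-7}]$, and all are independent. This is a random linear form in $\beta$. We claim that

$$\big|\theta^{-7}\Pr(|Z_A|>B)-\bar c_A\big|\le5\theta.\tag{5}$$

This is trivial for an empty group. Otherwise put $X_k=f_k(T_k)/B$. Since $\Phi^k$ is non-increasing and $\Phi^k(c_k)=Bc_k$, we have $X_k\le c_k/T_k$ when $T_k\ge c_k$, and $X_k\ge c_k/T_k$ when $T_k\le c_k$. Hence

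$$\Pr(X_k>v)\le\theta^7c_k/v\quad(0<v\le1),\qquad\Pr(X_k>v)\ge\theta^7c_k/v\quad(v\ge1).\tag{6}$$

Let $Z'=\sum_{k\in A}\sigma_kX_k\mathbf 1[X_k\le\theta^3]$. By (6),

$$EZ'^2\le\sum_{k\in A}\int_0^{\theta^3}2v\Pr(X_k>v)\,dv\le2\theta^{10},$$

so $\Pr(|Z'|>\theta)\le2\theta^8$. By (6) and independence, the probability that two of the $X_k$ exceed $\theta^3$ is at most $\theta^8/2$. Thus, outside an event of probability at most $3\theta^8$,

$$\Big|\,|Z_A|/B-\max_{k\in A}X_k\Big|\le\theta .$$

Using (6) again,

$$\Pr(\max X_k>1-\theta)\le\frac{\theta^7\bar c_A}{1-\theta}\le\theta^7(\bar c_A+2\theta),$$

$$\Pr(\max X_k>1+\theta)\ge1-\exp\Big(-\frac{\theta^7\bar c_A}{1+\theta}\Big)\ge\theta^7(\bar c_A-2\theta).$$

The last three displays prove (5).

*Step 3: repetition.* For each group, take $\theta^{-9}$ independent copies of $|Z_A|$ as its scores, and let $r=\theta^{-2}$. By (5), the mean of $n_A/r$ is within $5\theta$ of $\bar c_A$, and its variance is at most $(1+5\theta)\theta^2\le4\theta^2$. Thus $E|n_A/r-\bar c_A|\le7\theta$.

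By (4) and step 1, both estimates have expected error at most $H^{-1/2}+28(H+1)\theta$. This is at most $\alpha$ for $H=\lceil4/\alpha^2\rceil$ and $1/\theta=\lceil56(H+1)/\alpha\rceil$.

The order of the absolute values of two forms is determined by the signs of their sum and difference. So at most $((H+1)\theta^{-9})^2\le(2/\alpha)^C$ forms are needed. ∎

### Proof of Theorem 7

*Part 1.* First let $K=3$, and use Lemma 3 with $\kappa=1/20$ and $\lambda_1=\lambda_2=8/9$. Take instances $j=1,\dots,q$ and shares $l/(2^q+1)$, for $l=1,\dots,2^q$. At the $l$-th share, set $g_j=\pm2\gamma$ according to the $j$-th bit of $l-1$. Interpolate linearly and extend by constants.

The lemma applies if $4\gamma(2^q+1)\le\rho$, which allows $q\ge\frac12\log_2(1/\gamma)$ for $\gamma\le\gamma_0$. Every labeling is then realized with margin $2\gamma$.

For $K>3$, halve all bets, which does not change the price. Add a constant bet $\zeta>0$ on each new class. The resulting market is monotone for small $\zeta$. Let $\zeta\to0$. The total bet stays bounded away from zero, so the new prices tend to zero. As in Stability, the first three prices tend to their old values. Only finitely many budgets and instances are involved, so the margins exceed $\gamma$ for small $\zeta$.

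*Part 2.* Put $L=K-2$, $\delta=1/(16(L+1)^2)$ and $\zeta=\delta/(100L)$. For $l=1,\dots,L$, let $u_l=l/(L+1)$ and define

$$\beta^l=\big((1-u_l)^2,\ 2u_l(1-u_l),\ u_l^2\big),$$

$$v_l=(\tfrac14+\delta)(1,1,1)-\tfrac18\big(u_l^2,\ -u_l(1-u_l),\ (1-u_l)^2\big).$$

The entries of $\beta^l$ sum to 1, and those of $v_l$ lie in $[0,1/2]$. Also

$$v_{l'}\cdot\beta^l=\tfrac14+\delta-\tfrac18(u_l-u_{l'})^2,$$

which equals $\frac14+\delta$ for $l'=l$ and is at most $\frac14-\delta$ otherwise.

Let $r_a(t)$ equal 1 for $t\le a-0.01$ and 0 for $t\ge a$, and be linear in between. Let $e_{jl}$ be the $j$-th bit of $l-1$. On instance $j\le\lfloor\log_2L\rfloor$, participant $m$ bets

$$\phi_m^1=\zeta+\tfrac t2\,r_{0.4}(t),\qquad\phi_m^2=\zeta+\tfrac t4,\qquad\phi_m^{2+l}=\zeta+t\,e_{jl}v_{lm}\,r_{0.3}(t).$$

These bets are positive, their total on $\Delta$ is at most $K\zeta+1/2\le1$, and each $\phi/t$ is strictly decreasing. So the market is admissible.

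Take the budgets $\beta^l$. Call class $2+l$ *live* if $e_{jl}=1$, and call every other class beyond the first two *idle*. We have $B=f_2(c_2)=\frac14+\zeta/c_2>\frac14$.

An idle class has $f_k(t)\le\frac14-\delta+\zeta/t$, so its price is below $\zeta/\delta$. The idle prices therefore total less than $0.01$. By (2), $c_1<0.4$, and a live class has price below $0.3$. Hence $c_2>0.29$ and $B<\frac14+\delta$. By (2) again, $c_1>0.39$, and a live class has price above $0.29$.

If $e_{jl}=1$, it follows that $c_2<0.32$, so class 1 wins by more than $0.07$. If $e_{jl}=0$, then $c_2>0.59$, so class 2 wins by more than $0.19$. Varying $l$ gives every labeling. ∎

### Proof of Theorem 1

*Upper bounds.* All gaps are at most 2. For $K=2$, Remark 2 and Counting show that the error sets have VC dimension at most $CM$. Hence $G_\gamma\le G_0\le C\sqrt{M/N}$.

For the margin bound in general, apply Lemma 6 with $\alpha=\gamma/8$. Let $p_\beta(x,y)$ be the probability, over the random list, that $\hat\mu<\gamma/2$. By Markov's inequality, $p_\beta\ge3/4$ if $\mu\le0$, and $p_\beta\le1/4$ if $\mu>\gamma$. With $\psi(p)=\min\{1,\max\{0,2p-1/2\}\}$, this gives

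$$\mathbf 1[\mu\le0]\le\psi(p_\beta)\le\mathbf 1[\mu\le\gamma].$$

By symmetrization and contraction, the expected gap is at most four times the Rademacher average of $\{p_\beta\}$. By Jensen's inequality, this average is at most the mean, over the random lists, of the Rademacher average of $\{\mathbf 1[\hat\mu<\gamma/2]\}$. For fixed lists, this class has VC dimension at most $CM\ln(K_*/\gamma)$ by Counting. Thus $G_\gamma\le C\sqrt{M\ln(K_*/\gamma)/N}$.

For the Brier score, regard $\hat\ell$ at accuracy $\alpha$ as a function of the example and the random choices. By Counting, this class has pseudo-dimension at most $CM\ln(K_*/\alpha)$. Take an $\alpha$-net of it in $L_1$ of the empirical measure combined with the law of the random choices.

By Lemma 6, the same budget vectors give a $3\alpha$-net of the true scores in empirical $L_1$, and hence a $\sqrt{6\alpha}$-net in empirical $L_2$. The $L_2$ entropy at scale $u\le1$ is therefore at most $CM\ln(K_*/u)\ln(2/u)$. Dudley's integral gives $G_{\rm Br}\le C\sqrt{M\ln K_*/N}$.

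*Shattered sets.* Disjoint groups of participants can be assigned disjoint sets of instances, abstaining elsewhere. The union of their shattered sets is then shattered. For $K=2$, a pair with constant bets $(0.9,0.1)$ and $(0.1,0.9)$ shatters one instance with margin $1/2$. For $K\ge3$, use Theorem 7, taking the better of its two parts in the admissible case.

In each column we obtain a $\gamma$-shattered set of at least $D/C$ instances, with $D$ from the second row. Taking $\gamma=\gamma_0$ gives the sizes needed for the third row. Letting $\gamma\to0$ gives those needed for the first.

*Lower bounds on the gaps.* Pass to a $\gamma$-shattered subset $x_1,\dots,x_d$ with $\min\{N,D/C\}\le d\le N$. Code the labels 1 and 2 as $\xi=+1$ and $\xi=-1$, and let $\beta^\sigma$ realize the labeling $\sigma\in\{\pm1\}^d$.

Draw instances uniformly, with independent fair labels. Let $U_i$ be the sum of the training labels at $x_i$. Then $EU_i^2=N/d$ and $EU_i^4\le4(N/d)^2$, so Hölder's inequality gives $E|U_i|\ge\frac12\sqrt{N/d}$. Choose $\sigma_i=\operatorname{sgn}U_i$, breaking ties by fair coins. Then

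$$E[R_0(\beta^\sigma)-\hat R_\gamma(\beta^\sigma)]=\frac1{2N}\sum_iE|U_i|\ge\frac14\sqrt{d/N}.$$

For the Brier score, write

$$\ell=(\|c\|_2^2+1-c_1-c_2)-\xi(c_1-c_2).$$

Given the training instances, $\sigma$ is uniform, so it is independent of them. The first term therefore contributes zero to the expected gap. The second contributes at least $\frac\gamma N\sum_iE|U_i|\ge\frac\gamma2\sqrt{d/N}$, and here $\gamma=\gamma_0$.

*Arbitrary learners.* This is the usual Assouad argument. Let $a=\frac14\sqrt{d/N}$. Give $x_i$ the label $\sigma_i$ with probability $(1+a)/2$, and the opposite label otherwise. Then $R_\gamma(\beta^\sigma)=(1-a)/2$.

Changing one $\sigma_i$ changes the law of the sample by Kullback–Leibler divergence

$$\frac Nd\,a\ln\frac{1+a}{1-a}\le\frac3{16},$$

and hence by total variation less than $1/2$. For uniform $\sigma$, any learner therefore fails to predict $\sigma_i$ at $x_i$ with probability at least $1/4$. Each failure adds at least $a/d$ to its error. For some $\sigma$, its expected excess error is at least $a/4$. ∎

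### Proof of Theorem 8

As in the proof of Theorem 1, it suffices to bound the VC dimension of the error sets from above and to construct $0$-shattered sets of matching size.

*Constant and linear betting.* Here $f_k(t)$ equals $\sum_m\beta_mh_m^k$, summed over the active participants, times a decreasing function common to all classes. The prices are ordered like these three linear forms, so the VC dimension is at most $CM$. Each pair of participants with classifiers $(0.8,0.1,0.1)$ and $(0.1,0.8,0.1)$ shatters one instance, giving $\lfloor M/2\rfloor$ in total.

*Aggressive betting, upper bound.* Fix an example. For each class, $[0,1]$ splits into at most $2M+1$ intervals on which $\Phi^k$ is affine, with coefficients linear in $\beta$. For each triple of intervals, consider the statement that some $c\in\Delta$ in their product solves the price equations and has $\mu\le0$. This is a formula of fixed size in six linear forms and the interval endpoints.

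By the Tarski–Seidenberg theorem, its truth is determined by the signs of a bounded number of polynomials in $\beta$ of bounded degree. An error is thus determined by at most $CM^3$ such signs. Counting gives VC dimension at most $CM\ln M$.

*Aggressive betting, lower bound.* Let $L=2^q$ be the largest power of two not exceeding $M/2$. Choose

$$0.4<t_1<s_1<\dots<t_L<s_L<0.4+\epsilon .$$

There are $L$ *decoders* with budget 1, one *anchor* with budget $2L$, and $M-L-1$ *memory* participants. The instances are pairs $(i,j)$ with $i\le M-L-1$ and $j\le q$. On $(i,j)$, all memory participants except the $i$-th abstain, and the classifiers are as follows:

- Memory participant $i$ uses $(0.1,\,0.1,\,0.8)$.
- Decoder $l$ uses $(t_l+\delta a_l,\ t_l-\delta a_l,\ 1-2t_l)$.
- The anchor uses $(0.49-\delta\bar a,\ 0.49+\delta\bar a,\ 0.02)$, where $\bar a=\sum_la_l/(2L)$.

The numbers $a_l$ depend on $j$ and are chosen below.

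First let $\delta=0$, and consider the price $(s_r,s_r,1-2s_r)$, whose last entry lies in $(0.1,0.2)$. The memory participant bets only on class 3, and the anchor only on classes 1 and 2. We have $f_1(s_r)=f_2(s_r)\ge0.98L/0.45>2L$. The decoders contribute at most $0.2L/0.1=2L$ to $f_3(1-2s_r)$. So some positive memory budget $\beta(r)$, independent of $j$, makes this price the equilibrium.

Now let $\delta>0$ be small and let $t$ be near $s_r$. The decoders $l\le r$ are on the sloping part of their bets for classes 1 and 2. The other decoders and the anchor are on the flat part.

A decoder on the flat part contributes $2\delta a_l$ to $\Phi^1(t)-\Phi^2(t)$. One on the sloping part contributes $2\delta a_l(1+(2t_l-t)/\epsilon)$. The anchor contributes $-2\delta\sum_la_l$. Therefore

$$\Phi^1(t)-\Phi^2(t)=\frac{2\delta}{\epsilon}\sum_{l\le r}(2t_l-t)a_l .$$

At $t=s_r$, for $r=1,\dots,L$, these sums form a triangular system with positive diagonal entries $2t_r-s_r$. Choose the $a_l$ so that the $r$-th sum is $\pm1$, according to the $j$-th bit of $r-1$. The sum keeps its sign in a neighborhood of $s_r$ that does not depend on $\delta$.

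By Stability, the price at memory budget $\beta(r)$ tends to $(s_r,s_r,1-2s_r)$ as $\delta\to0$. By (1) and (2),

$$\operatorname{sgn}(c_1-c_2)=\operatorname{sgn}\big(\Phi^1(c_2)-\Phi^2(c_2)\big).$$

For one sufficiently small $\delta$, the winning class on $(i,j)$ is therefore 1 or 2 according to the $j$-th bit of $r-1$, for all $j$ and $r$. Each memory participant can choose its own $r$. The market thus $0$-shatters $(M-L-1)q\ge M\ln M/C$ instances. ∎
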